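# Tight Guarantees for Neural Bilevel Optimization under Uniform and Mean Prediction Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Neur2BiLO, due to Dumouchelle, Julien, Kurtz and Khalil, replaces the follower's value function in a bilevel problem by a regression model and penalizes violations with weight $\lambda$. Its proven optimality gap is $(1+\lambda)\alpha+(1+1/\lambda)\Delta$ for $\lambda>1$. This requires equal objectives and a prediction error of at most $\alpha$ at every leader decision, and the term $\Delta$ does not vanish with $\alpha$.

We determine the exact worst-case gap for every $\lambda$, allowing unequal objectives. For equal objectives it is $(1+\lambda)\alpha$ when $\lambda\ge1$.

We then remove the uniform error assumption. For binary problems with $n$ leader and $m$ follower variables, we give an iterated method whose regressors need only have mean error $\varepsilon$ on their own training distributions. For equal objectives it certifies a gap of $O(\varepsilon m/\log m)$ after $O(n+m)$ expected rounds, each using polynomially many single-level solves. A black-box lower bound matches this gap up to a constant factor.

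## 1 Introduction

**A motivating application.** In *knapsack interdiction*, a leader removes up to $k$ of $n$ items, after which a follower packs the most profitable feasible set of those that remain:

$$
\min_{x\in\{0,1\}^n,\ \mathbf 1^\top x\le k}\ \ \max_{y\in\{0,1\}^n}\{p^\top y:\ a^\top y\le b,\ x+y\le \mathbf 1\}.
$$

Neur2BiLO [1] learns the inner maximum as a function of $x$ and places the trained model in a single-level program. This works well in experiments, but the accompanying theorem explains only part of that success. Its bound can exceed the profit of an item even when every prediction is exact. It also assumes accuracy at all leader decisions. For $n=100$ and $k=50$ there are more than $10^{29}$ of these, while training controls only an average error.

**Scope of this work.** We address three restrictions of [1, Theorem 3.1]:

1. Its bound contains a term unrelated to prediction quality, and it excludes the penalty $\lambda=1$ used in the main experiments of [1].
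2. The leader and the follower must have the same objective function.
3. The prediction error must be bounded uniformly.

Our results are as follows.

1. **The exact gap under uniform error.** For the unchanged algorithm, we find the worst-case gap for all penalties and general objectives (Theorem 3.1). For equal objectives and $\lambda=1$ it is $2\alpha$.
2. **Network design.** For the traffic application of [1], the gap is $O(\sqrt{\alpha\,\mathrm{opt}}+\alpha)$ at a suitable penalty, with constants independent of the network (Theorem 3.2).
3. **Mean error suffices.** For binary problems, regression on partially fixed follower problems gives a certified gap in terms of mean absolute error (Theorem 3.3). If the follower's objective is integer-valued, a mean error below $1/6$ gives an exact optimum.
4. **Matching lower bounds.** In a black-box model with an exact single-level solver, the gap $2\alpha$ is optimal, and our mean-error gap is optimal up to a constant. Regression on the value function alone can turn a small mean error into an exponentially larger gap (Theorem 3.4).

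## 2 Background

We study the optimistic bilevel problem

$$
\min_{x\in\mathcal X,\,y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\ge0,\quad y\in\arg\max_{y'\in\mathcal Y}\{f(x,y'):g(x,y')\ge0\}.\tag{1}
$$

**Assumptions.** Throughout, we assume the following.

1. The follower has an optimal solution for every $x\in\mathcal X$.
2. Problem (1) is feasible, and the minima in (1)–(3) are attained whenever their feasible sets are nonempty.

**Value function reformulation.** Let $\Phi(x)$ be the follower's optimal value, and let $Y(x)=\{y\in\mathcal Y:g(x,y)\ge0,\ G(x,y)\ge0\}$. The true cost of a leader decision is

$$
H(x)=\min\{F(x,y):y\in Y(x),\ f(x,y)=\Phi(x)\},\tag{2}
$$

with $\min\emptyset=\infty$. The optimal value of (1) is $\mathrm{opt}=\min_xH(x)$.

Given a model $N\approx\Phi$, the lower-level version of Neur2BiLO computes an optimal solution $(\hat x,\hat y,\hat s)$ of

$$
\min\{F(x,y)+\lambda s:\ x\in\mathcal X,\ y\in Y(x),\ s\ge0,\ f(x,y)\ge N(x)-s\}.\tag{3}
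$$

It then *repairs* the response by solving (2) at $\hat x$. Its gap is therefore $H(\hat x)-\mathrm{opt}$.

Suppose that $F=f$, that $\lambda>1$, and that for some $\alpha>0$

$$
|N(x)-\Phi(x)|\le\alpha\quad\text{for all }x\in\mathcal X.\tag{4}
$$

Then [1, Theorem 3.1] bounds the gap by $(1+\lambda)\alpha+(1+1/\lambda)\Delta$. Here $\Delta$ is the largest distance between consecutive attainable values of $f(x,\cdot)$.

**Relating the objectives.** Call a nondecreasing function $\omega:[0,\infty)\to[0,\infty]$ with $\omega(0)=0$ a *modulus* of (1) if

$$
H(x)\le F(x,y)+\omega\big(\Phi(x)-f(x,y)\big)\quad\text{for all }x\in\mathcal X,\ y\in Y(x).\tag{5}
$$

A modulus limits what the leader could gain from a slightly suboptimal follower. Every problem has one, since infinite values are allowed. The linear case is a global form of partial calmness [14]. Two examples are useful.

- By *equal objectives* we mean that $F=f$ and that $H(x)<\infty$ whenever $Y(x)\neq\emptyset$. Then $\omega(t)=t$ is a modulus. The second condition is automatic if $G$ does not depend on $y$. It is implicit in the proof in [1] and cannot be dropped there (Appendix B).
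- Suppose that $G$ does not depend on $y$ and that $F$ is $C_1$-Lipschitz in $y$. If every $t$-suboptimal response lies within distance $C_2t^\theta$ of an optimal one, where $\theta>0$, then $\omega(t)=C_1C_2t^\theta$ is a modulus.

## 3 Methodology

We first describe the method used under mean error and then state all guarantees. Pseudocode is in Appendix A and proofs are in Appendix C.

### 3.1 An iterated surrogate

A model with small mean error can fail in two ways. It can underestimate $\Phi$ at a poor decision, which one discovers by evaluating that decision. It can also overestimate $\Phi$ at the optimum, which may then never be evaluated. We exclude the second failure by construction and correct the first by iteration.

**Binary problems.** Let $\mathcal X\subseteq\{0,1\}^n$ and $\mathcal Y=\{0,1\}^m$. After adding a constant, assume $f\ge0$. For statements about computational cost, all data are rational, and membership in $\mathcal X$, the problem functions and the regressors can be evaluated in polynomial time.

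Instances are drawn from an arbitrary distribution with common $n$, $m$ and $\omega$. Every model receives the instance as an additional input, which we omit from the notation.

**Elimination.** Fix a finite target gap $\gamma\ge0$ and models $N_1,N_2,\ldots$ with $N_t\le\Phi$. Start with $S_1=\{(x,y):x\in\mathcal X,\ y\in Y(x)\}$. In round $t$, draw $(x_t,y_t)$ uniformly from $S_t$, compute $H(x_t)$, and set

$$
S_{t+1}=\{(x,y)\in S_t:\ f(x,y)\ge N_t(x),\ \ F(x,y)+\gamma<H(x_t)\}.\tag{6}
$$

When the set becomes empty, return the best decision drawn, together with its repaired response. Write $p_t=\Pr[S_t\ne\emptyset]$.

### 3.2 Model architecture

Let $\bar f(x,y)=f(x,y)$ if $g(x,y)\ge0$, and $\bar f(x,y)=0$ otherwise. For a binary string $u$ of length at most $m$, define

$$
\Phi(x,u)=\max\{\bar f(x,y):y\text{ begins with }u\}.
$$

Computing this label takes one follower solve with some variables fixed. Note that $\Phi(x,\emptyset)=\Phi(x)$.

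**Decoding.** Choose $1\le L\le m$ and split $y$ into $d=\lceil m/L\rceil$ consecutive blocks of at most $L$ bits. Put

$$
K=12\,(L+\lceil\log_2d\rceil+1)+1.
$$

The model $N_t$ contains $K$ regressors for each block $j$. Let $M_j$ be their pointwise median. The model is evaluated as follows.

1. Set $u_0=\emptyset$.
2. For $j=1,\ldots,d$, set $u_j=u_{j-1}v$, where $v$ is the lexicographically first assignment to block $j$ that maximizes $M_j(x,u_{j-1}v)$.
3. Output $N_t(x)=\bar f(x,u_d)$.

Thus $N_t\le\Phi$ for any choice of regressors.

**Training.** The model $N_t$ is trained on a distribution $\nu_t$, in one of two modes.

- *Offline:* $\nu_t$ is the joint law of a fresh instance and $x_t$, conditional on $S_t\ne\emptyset$. It depends only on $N_1,\ldots,N_{t-1}$. The trained models are reused on unseen instances.
- *Online:* the instance is fixed, and $\nu_t$ is the law of $x_t$ given the current set $S_t$. Training takes place before $x_t$ is drawn.

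Fix $\varepsilon>0$ and train the blocks in order. For block $j$, let $\mu$ be the law of $z=(x,u_{j-1}v)$, where $x\sim\nu_t$ and $v$ is uniform. The $i$th regressor $R_i$ of this block is trained on

$$
d\mu_i(z)\ \propto\ 2^{e_i(z)}\,d\mu(z),\qquad e_i(z)=\#\{i'<i:|R_{i'}(z)-\Phi(z)|>3\varepsilon\}.\tag{7}
$$

Our only assumption on the learner is that every regressor satisfies

$$
\mathbb E_{z\sim\mu_i}|R_i(z)-\Phi(z)|\le\varepsilon.\tag{8}
$$

This is ordinary test error on the training distribution. A mean squared error of at most $\varepsilon^2$ implies it.

### 3.3 Approximation guarantees

**Uniform error.** The first two results concern the unchanged surrogate (3), with arbitrary variable domains.

**Theorem 3.1.** *Let $\omega$ be a modulus, let $\lambda\ge0$, and assume (4). Then*

$$
H(\hat x)\le\mathrm{opt}+\Gamma,\qquad \Gamma=\lambda\alpha+\sup_{s\ge0}\{\omega(\alpha+s)-\lambda s\}.
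$$

*For every finite-valued $\omega$, the supremum of the gap over all such instances and models equals $\Gamma$. In particular:*

*(a) For equal objectives, the worst-case gap is exactly $(1+\lambda)\alpha$ if $\lambda\ge1$, and it is unbounded if $\lambda<1$.*

*(b) If $\omega$ is finite and concave and $\lambda$ is a supergradient of $\omega$ at $2\alpha$, the worst-case gap is exactly $\omega(2\alpha)$.*

In the network design problem of [1], each design $x$ determines a convex set of nonnegative link flows, and $G$ does not depend on $y$. Link $e$ has travel time $a_e+b_ey_e^4$ with $a_e,b_e\ge0$. The objectives are

$$
F=\sum_e\big(a_ey_e+b_ey_e^5\big),\qquad f=-\sum_e\big(a_ey_e+\tfrac15b_ey_e^5\big).
$$

**Theorem 3.2.** *For network design, (4) and $\lambda>0$ imply*

$$
H(\hat x)\le\Big(1+\frac{16}{5\lambda}\Big)(\mathrm{opt}+2\lambda\alpha).
$$

*If $\mathrm{opt}>0$ and $\lambda=\sqrt{8\,\mathrm{opt}/(5\alpha)}$, the right-hand side equals $\big(\sqrt{\mathrm{opt}}+\sqrt{32\alpha/5}\big)^2$.*

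**Mean error.** The next result concerns the iterated method, in either training mode. It does not assume (4).

**Theorem 3.3.** *Consider a binary problem with modulus $\omega$, and let $\omega(6\varepsilon\lceil m/L\rceil)\le\gamma<\infty$.*

*(a) For any regressors, if the method stops, it returns a bilevel-feasible solution of value at most $\mathrm{opt}+\gamma$.*

*(b) Under (8), the expected number of rounds is at most $8(n+m+1)$. For every integer $k\ge1$, the probability of more than $16k(n+m+1)$ rounds is at most $2^{-k}$.*

*(c) Executing round $t$, or generating one labelled training example for it, takes expected time polynomial in $t$, $2^L$ and the size of the instance and regressors, given a solver for 0–1 linear programs. For offline training examples the bound is multiplied by $1/p_t$.*

*If $f$ is integer-valued and $\varepsilon<1/6$, all three statements hold with $\gamma=0$, for arbitrary $F$ and $G$.*

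In offline mode, the probabilities in (b) refer to a fresh instance and the random draws. Rounds with $p_t\le\delta$ may be left untrained, at the price of a failure probability of at most $\delta$.

For equal objectives, taking $L=\lceil\log_2(m+1)\rceil$ gives a certified gap of $O(\varepsilon m/\log m)$ at polynomial cost.

### 3.4 Lower bounds

We use a black-box model. There are no constraints, $\mathcal X=\{0,1\}^n$, $\mathcal Y=\{0,1\}^m$, and $F=f$ is an unknown table with values in a known finite set. A randomized method may make two kinds of calls. All other computation is free.

- A **solver call** of cost $w\ge1$ submits a finite list of *tests*, ending with the empty test. Each test prescribes the values of at most $w$ table entries. The call returns the first test that holds.
- A **regression call** submits a *sampler*, a randomized routine that makes solver calls and outputs a pair $(x,u)$. An *admissible* answer is a regressor that reads at most one table entry per evaluation and has mean absolute error at most $\varepsilon$ for $\Phi(x,u)$ under the sampler's distribution. The cost is one plus the expected cost of a run of the sampler.

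A solver call can solve any finite single-level program that reads at most $w$ entries per candidate solution. To do so, list each candidate with each possible outcome of its reads, discard the infeasible combinations, and sort by objective value. Listing the candidates in random order instead gives a uniform feasible solution.

A method has *budget* $W\ge1$ if its expected total cost is at most $W$ for every table and all admissible answers.

**Theorem 3.4.** *Let $\ell=\min\{n,m\}$. For every method with budget $W$, there are a table and admissible answers for which, with probability at least $1/2$, the gap is at least:*

*(a) $\varepsilon\lfloor m/L\rfloor$, where $L=\lceil\log_2(768m^2W)\rceil$, provided that $L\le\ell$;*

*(b) $\varepsilon\lfloor2^\ell/(384W)\rfloor$, if regression is used only with $u=\emptyset$;*

*(c) $2\alpha$, if $W\le2^\ell/384$ and the method is given a model satisfying (4) in place of regression calls.*

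Part (b) covers Neur2BiLO and variants that retrain a model of $\Phi(x)$ on adaptively collected data. It explains why we regress on partially fixed problems. Part (c) matches Theorem 3.1(a) at $\lambda=1$, and part (a) matches Theorem 3.3.

**Corollary 3.5.** *There is an absolute constant $C$ such that, for $(n+m)^C\le W\le2^{\ell/2}$, the smallest gap that a method with budget $W$ can guarantee with probability $2/3$ is $\Theta(\varepsilon m/\log W)$.*

**Limitations.** Theorem 3.3 concerns a modified algorithm and needs labels for partially fixed problems, so (4) does not imply its hypothesis. As with (4), we assume the accuracy in (8) and do not prove that a particular network attains it. The polynomial costs are not optimized, and we make no claim about practical running time. The lower bounds hold in the stated model and leave room for better results on structured problems.

## 4 Related Work

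**Learning for bilevel optimization.** The surrogate (3), the repair step and the closest earlier guarantee are due to Dumouchelle et al. [1]. They also observe a $2\alpha$ bound for a different surrogate, which minimizes a uniformly accurate prediction of $H$. Elrefaei et al. [7] use (3) with graph neural networks, so Theorem 3.1 applies to their method too. Zhou et al. [15] bound the uniform error of a learned value function through the covering radius of the sample. Chan et al. [6] bound the loss from representing many followers by a sample and a regression model.

Feasible follower responses give valid value-function constraints, as in Lozano and Smith [12]. Zhou et al. [16] obtain such constraints from learned decision rules, and Janota [9] uses learned strategies for quantified Boolean formulas. Our inequality $N_t\le\Phi$ rests on the same idea. What Theorem 3.3 adds is a bound on the gap and the number of rounds from mean regression error alone.

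**Learning and optimization with oracles.** Balkanski et al. [2] show that learnability from samples need not allow optimization. Theorem 3.4(b) is a related obstruction that allows adaptive data and an exact single-level solver. Its proof uses a planting argument of the kind common in oracle separations.

Several of our tools are established ones. Recovering a checkable solution from answers to subproblems is the idea behind the Karp–Lipton theorem [11], and [17] uses learned subproblem values for single-level optimization. Training each stage on the output of earlier stages follows Ross and Bagnell [13]. The reweighting (7) is a form of boosting [8]. Sampling surviving candidates with an NP oracle appears in [4, 5, 10], and we use the sampler of Bellare et al. [3].

## 5 Conclusion

Under uniform error, the worst-case gap of Neur2BiLO is determined by $\alpha$, $\lambda$ and the modulus relating the two objectives. Under mean error, an iterated method certifies a gap that is optimal up to a constant in the black-box model. It remains open whether structure such as a single knapsack constraint can remove the dependence on $m$, and whether the mean-error result extends to general continuous followers.

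## Appendix A. Pseudocode

**Algorithm 1 (data collection and training for $N_t$).** For $j=1,\ldots,d$, and within each block for $i=1,\ldots,K$:

1. Draw $x\sim\nu_t$ and decode $u_{j-1}$ with the blocks already trained.
2. Draw $v$ uniformly and compute the label $\Phi(z)$ of $z=(x,u_{j-1}v)$.
3. Keep the example with probability $2^{e_i(z)-K}$.
4. Repeat steps 1–3 for as many examples as the learner needs, then fit $R_i$.

**Algorithm 2 (optimization).** Start with $t=1$. While $S_t\neq\emptyset$:

1. Load $N_t$ (offline) or train it (online).
2. Draw $(x_t,y_t)$ uniformly from $S_t$ and compute $H(x_t)$.
3. Form $S_{t+1}$ by (6) and increase $t$.

Return a drawn decision with smallest $H$, together with a minimizer of (2).

## Appendix B. Example with a Coupling Constraint

**Example B.1.** Let $x,y\in\{0,1\}$ and $F=f=\alpha(x+y)$. The follower is unconstrained and the leader requires $y\le x$. Then $\Phi(x)=\alpha(x+1)$, so $N(x)=\alpha x$ satisfies (4).

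The surrogate attains value $0$ at $x=0$ and has value at least $\alpha$ at $x=1$, so it returns $\hat x=0$. The follower's only optimal response is $y=1$, which violates the leader's constraint. Hence the repair fails, although $(1,1)$ is bilevel feasible.

## Appendix C. Proofs for Approximation Guarantees

Throughout, $(x^\circ,y^\circ)$ is an optimal solution of (1).

### C.1 Uniform error

**Lemma C.1.** *Under (4),*

$$
F(\hat x,\hat y)+\lambda\hat s\le\mathrm{opt}+\lambda\alpha
\qquad\text{and}\qquad
0\le\Phi(\hat x)-f(\hat x,\hat y)\le\alpha+\hat s.
$$

*Proof.* Since $f(x^\circ,y^\circ)=\Phi(x^\circ)\ge N(x^\circ)-\alpha$, the point $(x^\circ,y^\circ,\alpha)$ is feasible in (3). This gives the first claim. The second follows from

$$
\Phi(\hat x)\ge f(\hat x,\hat y)\ge N(\hat x)-\hat s\ge\Phi(\hat x)-\alpha-\hat s.\qquad\square
$$

**Proof of Theorem 3.1.** By (5), monotonicity of $\omega$ and Lemma C.1,

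$$
H(\hat x)\le F(\hat x,\hat y)+\omega(\alpha+\hat s)\le\mathrm{opt}+\lambda\alpha-\lambda\hat s+\omega(\alpha+\hat s)\le\mathrm{opt}+\Gamma.
$$

For tightness, fix $s\ge0$ and $\eta>0$. Let $x,y\in\{0,1\}$, with the follower constraint $y\le x$ and no leader constraint. Define

$$
\begin{aligned}
&F(0,0)=f(0,0)=\lambda(s-\alpha)+\eta, && N(0)=f(0,0)+\alpha,\\
&F(1,y)=\omega(\alpha+s)\,y,\quad f(1,y)=(\alpha+s)\,y, && N(1)=s.
\end{aligned}
$$

Both (4) and (5) hold. The surrogate value at $x=0$ is $\lambda s+\eta$. At $x=1$, the response $y=0$ with slack $s$ has value $\lambda s$. Hence $\hat x=1$, and the gap is at least

$$
H(1)-H(0)=\lambda\alpha+\omega(\alpha+s)-\lambda s-\eta.
$$

Taking the supremum over $s$ and $\eta$ gives $\Gamma$.

For (a), take $\omega(t)=t$. The instances above then have equal objectives, and $\Gamma=(1+\lambda)\alpha+\sup_{s\ge0}(1-\lambda)s$.

For (b), the supergradient inequality gives $\omega(\alpha+s)-\lambda s\le\omega(2\alpha)-\lambda\alpha$, with equality at $s=\alpha$. $\square$

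**Proof of Theorem 3.2.** Write $B=-f$ and $Q(y)=\sum_eb_ey_e^5$. Then $F=B+\frac45Q$ and $Q\le F$. Let $y=\hat y$, let $z$ be the repaired response, and put $t=B(y)-B(z)\ge0$.

Since $z$ minimizes $B$ over a convex set containing $y$, we have $\nabla B(z)^\top(y-z)\ge0$. Subtracting this quantity from $t$ gives

$$
5t\ge\sum_eb_e\big(y_e^5-5z_e^4y_e+4z_e^5\big)\ge\sum_eb_e\big(y_e^{5/2}-z_e^{5/2}\big)^2.
$$

The second step is the AM–GM inequality $2y_e^{5/2}z_e^{5/2}+3z_e^5\ge5y_ez_e^4$. The triangle inequality now yields $\sqrt{Q(z)}\le\sqrt{Q(y)}+\sqrt{5t}$. Therefore

$$
\begin{aligned}
H(\hat x)&=F(y)-t+\tfrac45\big(Q(z)-Q(y)\big)\\
&\le F(y)+\tfrac8{\sqrt5}\sqrt{tF(y)}+3t\\
&\le\Big(\sqrt{F(y)}+\sqrt{16t/5}\Big)^2\\
&\le\Big(1+\frac{16}{5\lambda}\Big)\big(F(y)+\lambda t\big),
\end{aligned}
$$

where the last step is Cauchy–Schwarz. By Lemma C.1, $F(y)+\lambda t\le\mathrm{opt}+2\lambda\alpha$. Substituting the stated value of $\lambda$ gives the final claim. $\square$

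### C.2 Mean error

**Lemma C.2.** *Under (8), the median $M$ of the regressors of a block satisfies*

$$
\Pr_{z\sim\mu}\big[|M(z)-\Phi(z)|>3\varepsilon\big]\le\frac1{2d\,2^L}.
$$

*Proof.* Let $Z_i=\mathbb E_\mu2^{e_i(z)}$, so that $Z_1=1$. By (7), (8) and Markov's inequality,

$$
Z_{i+1}=Z_i\Big(1+\Pr_{\mu_i}\big[|R_i-\Phi|>3\varepsilon\big]\Big)\le\tfrac43Z_i.
$$

If the median errs by more than $3\varepsilon$ at $z$, then $e_{K+1}(z)\ge K/2$. This event has probability at most

$$
Z_{K+1}2^{-K/2}\le(8/9)^{K/2}.
$$

The claim follows from $(8/9)^6<1/2$ and the choice of $K$. $\square$

**Lemma C.3.** *Under (8), with probability at least $1/2$ over $x\sim\nu_t$ we have $N_t(x)\ge\Phi(x)-6d\varepsilon$. If $f$ is integer-valued and $\varepsilon<1/6$, then $N_t(x)=\Phi(x)$ with probability at least $1/2$.*

*Proof.* Block $j$ has at most $2^L$ assignments, and $\mu$ chooses among them uniformly. By Lemma C.2, the probability that $M_j(x,u_{j-1}v)$ errs by more than $3\varepsilon$ for some $v$ is at most $1/(2d)$. So with probability at least $1/2$, no such error occurs in any block.

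On this event, let $v^*$ satisfy $\Phi(x,u_{j-1}v^*)=\Phi(x,u_{j-1})$. Then

$$
\Phi(x,u_j)\ge M_j(x,u_j)-3\varepsilon\ge M_j(x,u_{j-1}v^*)-3\varepsilon\ge\Phi(x,u_{j-1})-6\varepsilon.
$$

Sum over $j$ and use $\Phi(x,u_d)=N_t(x)$. In the integer case, the loss in each block is a nonnegative integer smaller than $1$, and hence zero. $\square$

The next lemma shows that accuracy on half of the distribution is enough for fast elimination.

**Lemma C.4.** *Suppose that $\beta\ge0$, that $\omega(\beta)\le\gamma<\infty$, and that $\Pr_{\nu_t}[N_t\ge\Phi-\beta]\ge1/2$ in every round. Then, for every $t$,*

$$
\sum_{t'\ge t}p_{t'}\le8(n+m+1)\,p_t.
$$

*Proof.* Condition on the instance, on a nonempty $S_t$ and on $N_t$. Put

$$
A=\{(x,y)\in S_t:N_t(x)\ge\Phi(x)-\beta\},\qquad\rho=|A|/|S_t|.
$$

If $(x,y)\in A\cap S_{t+1}$, then $f(x,y)\ge\Phi(x)-\beta$. By (5) and (6),

$$
H(x)\le F(x,y)+\gamma<H(x_t).
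$$

Thus every pair in $A$ with $H(x)\ge H(x_t)$ is removed. This includes the case of infinite values.

Let $(x',y')$ be a second, independent uniform draw from $S_t$. Both draws lie in $A$ with probability $\rho^2$. Given this, symmetry implies that $H(x')\ge H(x_t)$ with probability at least $1/2$. Hence the expected fraction of $S_t$ that is removed is at least $\rho^2/2$.

Let $h(k)=\sum_{i=1}^k1/i$, with $h(0)=0$. For $0\le k'\le k$ and $k\ge1$, we have $h(k)-h(k')\ge(k-k')/k$. In both training modes, the hypothesis gives $\mathbb E[\rho\mid S_t\ne\emptyset]\ge1/2$. Removing the conditioning and applying Jensen's inequality, we obtain

$$
\mathbb E\big[h(|S_t|)-h(|S_{t+1}|)\big]\ge p_t/8,
$$

where all sets after termination are empty. Sum this from round $t$ onward, and use

$$
\mathbb E\,h(|S_t|)\le p_t\,h(2^{n+m})\le p_t\,(n+m+1).\qquad\square
$$

**Proof of Theorem 3.3.**

(a) If the method stops, then $(x^\circ,y^\circ)$ is removed in some round $t$. This pair satisfies $f(x^\circ,y^\circ)=\Phi(x^\circ)\ge N_t(x^\circ)$, so it must violate the second condition in (6). Hence $H(x_t)\le\mathrm{opt}+\gamma<\infty$. The returned solution is at least as good, and is therefore feasible.

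(b) By Lemma C.3, Lemma C.4 applies with $\beta=6d\varepsilon$. In the integer case it applies with $\beta=\gamma=0$. The expected number of rounds is $\sum_tp_t\le8(n+m+1)$.

Let $J=16(n+m+1)$. Since $p_t$ is nonincreasing,

$$
Jp_{t+J}\le\sum_{t'\ge t}p_{t'}\le Jp_t/2.
$$

Hence $p_{kJ+1}\le2^{-k}$.

(c) We use the following theorem of [3]. For every NP relation, there is a probabilistic polynomial-time algorithm with an NP oracle that, on any input having a witness, succeeds with at least a fixed positive probability and, conditional on success, outputs a uniformly distributed witness.

Evaluating $N_t$ takes at most $dK2^L$ regressor evaluations. So membership in $S_t$ is decided by a circuit of the claimed polynomial size. A 0–1 linear programming solver is an NP oracle. It can therefore test whether $S_t$ is empty and, by [3], sample uniformly from it. Binary search with the same oracle computes $\Phi(x)$, $H(x)$ and $\Phi(x,u)$.

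Algorithm 1 samples exactly from $\mu_i$ and accepts with probability at least $2^{-K}$, where $2^K\le2(4d\,2^L)^{12}$. Offline, a draw from $\nu_t$ is obtained by running fresh instances until one reaches round $t$. This takes $1/p_t$ attempts in expectation. $\square$

### C.3 Lower bounds

Fix $c>0$ and positive integers $d,L$ with $L\le n$ and $dL\le m$. Divide the first $dL$ bits of $y$ into $d$ blocks of length $L$, and ignore the remaining bits.

For each $x$ and each prefix consisting of $j$ complete blocks, $0\le j<d$, draw an independent uniform *key* from $\{0,1\}^L\setminus\{0^L\}$. A block of $y$ *matches* if it equals the key belonging to $x$ and the preceding blocks. Let $f^0(x,y)$ be $c$ times the number of matching blocks.

Draw $\xi\in\{0,1\}^n$ independently and uniformly. Let $f^\xi$ be the table obtained from $f^0$ by setting the row $x=\xi$ to zero. For $f^\xi$ we have $\Phi(\xi)=0$, and $\Phi(x)=cd$ for all $x\ne\xi$. Every output other than $\xi$ thus has gap $cd$.

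Say that a run *hits* $\xi$ if some returned test involves an entry of row $\xi$.

**Lemma C.5.** *A procedure that makes only solver calls, of total cost always at most $W'$, hits $\xi$ on $f^\xi$ with probability at most $3dW'2^{-L}$.*

*Proof.* Fix the procedure's random choices. Let $C^0$ and $C^\xi$ be the sets of entries in the tests returned on $f^0$ and on $f^\xi$, respectively. Each has at most $W'$ elements. Consider two events.

1. The set $C^0$ meets row $\xi$. Since $\xi$ is independent of $f^0$, this has probability at most $W'2^{-n}$.
2. The table $f^0$ is nonzero at an entry of $C^\xi$ in row $\xi$. Given $\xi$ and $f^\xi$, the set $C^\xi$ is fixed, while the keys of row $\xi$ are still independent and uniform. So this has probability at most $W'd/(2^L-1)$.

If neither event occurs, every test returned in either run holds for both tables. The runs then coincide, by induction on the calls. Indeed, both submit the same list, and the first true test for each table is also true for the other, so the answers agree. Hence $C^\xi=C^0$, and there is no hit.

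The two probabilities sum to at most $3dW'2^{-L}$. $\square$

**Proof of Theorem 3.4.** In each case we choose $c,d,L$ and an integer $r\ge1$ such that

$$
384\,rdW\le2^L.\tag{9}
$$

Call a sampler *heavy* if it outputs $x=\xi$ with probability greater than $1/r$. We first give a default regressor $R^0$ whose description depends neither on $\xi$ nor on the keys, and which is admissible for every sampler that is not heavy.

*Case (a).* Take the stated $L$, and let $d=\lfloor m/L\rfloor$, $c=\varepsilon$ and $r=2d$. For a prefix $u$, let $j\le d$ be its number of complete blocks, and let $\bar u\in\{0,1\}^m$ consist of those blocks followed by zeros. Put

$$
R^0(x,u)=f(x,\bar u)+c\,\big(d-j-\tfrac12\big).
$$

Let $x\ne\xi$. Since keys are nonzero, $f(x,\bar u)$ counts exactly the matches in the first $j$ blocks. Every entirely free block can be made to match, and at most one block is partly fixed. Hence

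$$
\Phi(x,u)-f(x,\bar u)\in\{c(d-j),\ c(d-j-1)\},
$$

and $R^0$ has error $c/2$. On row $\xi$ its error is at most $cd$. For a sampler that is not heavy, the mean error is therefore at most $c/2+cd/r=\varepsilon$.

*Case (b).* Take $d=1$, $L=\ell$, $r=\lfloor2^\ell/(384W)\rfloor$ and $c=r\varepsilon$. If $r=0$ there is nothing to prove. The constant $R^0=c$ is exact for $x\ne\xi$. For a sampler that is not heavy, its mean error is at most $c/r=\varepsilon$.

*Case (c).* Take $d=r=1$, $L=\ell$ and $c=2\alpha$. Give the method the constant model $N=\alpha$, which satisfies (4). There are no regression calls.

In cases (a) and (b), answer with $R^0$ unless the sampler is heavy. For a heavy sampler, answer with $R^0$ changed to zero on row $\xi$, which is also admissible.

Let $E$ be the event that the method submits a heavy sampler or outputs $\xi$. We show that $\Pr[E]\le1/2$.

Augment the method without changing its decisions. Before each regression call is answered, run its sampler $r$ times with fresh randomness, and read $f(x,0^m)$ for each sampled $x$. At the end, read $f(x,0^m)$ for the output $x$. Each read is a solver call of cost $1$. The augmented run has expected cost at most $rW+1\le2rW$. By Markov's inequality, its cost exceeds $W'=16rW$ with probability at most $1/8$.

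Let $E'$ be the event that the augmented run hits $\xi$ before any regression answer other than $R^0$ is given. At the first heavy sampler, the extra reads hit $\xi$ with probability at least $1-(1-1/r)^r\ge1/2$. If there is no heavy sampler and the output is $\xi$, the final read hits it. Thus $\Pr[E']\ge\Pr[E]/2$.

Now simulate the augmented method with every regression call answered by $R^0$, and stop before the cost exceeds $W'$. This procedure makes only solver calls. With the same random choices, it hits $\xi$ whenever $E'$ occurs and the augmented run costs at most $W'$. By Lemma C.5 and (9),

$$
\tfrac12\Pr[E]\le\Pr[E']\le\tfrac18+48\,rdW\,2^{-L}\le\tfrac14.
$$

So the gap is $cd$ with probability at least $1/2$. By averaging, this also holds for some fixed choice of $\xi$ and the keys. In each case, $cd$ is the claimed gap. $\square$

**Proof of Corollary 3.5.** For large $C$ we have $768m^2W\le W^2\le2^\ell$. Theorem 3.4(a) then applies with $L=O(\log W)$ and gives the lower bound.

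For the upper bound, run the iterated method online with $\gamma=6\varepsilon\lceil m/L\rceil$. A membership test for $S_t$ reads $O(tdK2^L)$ entries, so a uniform draw is one solver call of that cost. Computing $H(x)$ or a label is a solver call of cost $1$.

Round $t$ makes $dK$ regression calls, and each sampler needs at most $2^K$ attempts in expectation. By Theorem 3.3(b), the number of rounds has second moment $O((n+m)^2)$. The budget is therefore

$$
O\big((n+m)^2d^2K^2\,2^{K+L}\big)=(n+m)^{O(1)}\,2^{O(L)}.
$$

For large $C$, this is at most $W$ for some $L=\Theta(\log W)$ with $1\le L\le m$. Theorem 3.3 then gives a gap of $O(\varepsilon m/\log W)$ with probability one. $\square$
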